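# The Minimum Number of Adaptive Thresholds for Set Membership State Estimation of Single-Output Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Set membership state estimation is studied for detectable single-output linear systems with bounded disturbances and a bounded initial set. At each step, the output is compared with $d$ thresholds chosen from past readings. Casini, Garulli and Vicino proved that the feasible state set can be kept bounded if $d+1$ exceeds the sum of the absolute values of the non-leading coefficients of the characteristic polynomial. Here this sum is replaced by the product $M$ of the moduli of the unstable eigenvalues, which can be exponentially smaller in the system order $n$. If the thresholds may be spaced freely, $d+1>M$ is sufficient. By the classical volume argument, it is also necessary when the process disturbance excites a strictly unstable mode. For equally spaced thresholds, $d>1+2M\ln M$ suffices, and the original rule of Casini, Garulli and Vicino succeeds whenever $d+1>\sqrt{en}\,M$. For infinitely many $n$, there are systems on which every policy with equally spaced thresholds needs $d+1>\sqrt n\,M/11$.

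## 1 Introduction

A quantized measurement confines a signal to an interval. This makes quantization a natural fit for set membership estimation, which tracks all states consistent with the data and the disturbance bounds [2]. If the plant is unstable, a fixed quantizer with finitely many levels eventually saturates, so the thresholds have to move [3].

This paper asks how many moving thresholds are needed to keep the worst-case uncertainty bounded. The sensor sees only the current value of one noisy output and reports the interval in which it lies.

### 1.1 Related work

Let $z^n-\sum_i\alpha_iz^{n-i}$ be the characteristic polynomial of the state matrix $A$. Casini, Garulli and Vicino [1, Theorem 3] proved boundedness of the feasible set for observable systems with nonsingular $A$, under a condition equivalent to
$$d+1>\|\alpha\|_1. \tag{1}$$
They noted that the condition can be conservative. For one output, (1) is also the condition obtained in quantized stabilization with pseudo-inverse observers [7] and deadbeat observers [8]. For general Luenberger observers, [8] gives a small-gain condition on the impulse response of the observer. Binary sensors are studied in [9], and memoryless encoders in [10].

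The data-rate theorem [4–6] shows that an encoder needs at least
$$M(A)=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}$$
symbols per step. For higher-order plants, the standard schemes approaching this bound let the encoder observe the state, or reconstruct it from past unquantized outputs. A threshold sensor can do neither. We know of no earlier proof that it reaches the bound in the worst-case setting for general systems.

Several ideas are borrowed. The coordinates of Lemma 1 come from the minimum-energy Lyapunov function used for logarithmic quantizers in [11]. Measuring a convex set at several scales is an idea from contextual search, due to Paes Leme and Schneider [12] and Liu, Paes Leme and Schneider [13]. Section 5 uses Schäffer's bound on inverse matrices [16] and the work on its sharpness [17–19].

### 1.2 Paper contribution

The main tool is a Lyapunov function on convex sets, obtained by averaging the logarithm of the Wills functional over all scales. For detectable single-output systems, with $A$ possibly singular, the results are:

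i) a policy with freely spaced thresholds that keeps the feasible set bounded whenever $d+1>M(A)$, with an explicit error bound (Theorem 1);

ii) a policy with equally spaced thresholds that does so whenever $d>1+2M(A)\ln M(A)$ (Theorem 2);

iii) a sufficient condition for the unchanged rule of [1], which is implied both by (1) and by $d+1>\sqrt{en}\,M(A)$ (Theorem 3);

iv) a lower bound showing that, on some systems, every policy with equally spaced thresholds loses a factor of order $\sqrt n$ (Theorem 4).

Sections 2 and 3 give the geometric tools and the model. Section 4 treats general thresholds and Section 5 equally spaced ones. Sections 6 and 7 contain examples and conclusions. The longer proofs are in the appendices.

## 2 Definitions and preliminaries

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The unit balls of the Euclidean and infinity norms are $\mathcal B$ and $\mathcal B_\infty$. The radius $\operatorname{rad}K$ is that of the smallest ball containing $K$. A *body* is a nonempty compact convex subset of $\mathbb R^n$, possibly with empty interior. We write $e_1$ for the first coordinate vector and set
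$$K[a,b]=\{x\in K:\ a\le x_1\le b\},\qquad D_\mu=\operatorname{diag}(\mu,1,\dots,1).$$

The *Wills functional* [14] of a body is
$$W(K)=\int_{\mathbb R^n}e^{-\pi\operatorname{dist}(x,K)^2}dx=\int_0^\infty \operatorname{vol}(K+r\mathcal B)\,2\pi re^{-\pi r^2}dr. \tag{2}$$
It is monotone under inclusion, is invariant under isometries, and equals $1$ on points.

**Proposition 1.** *Let $K$ be a body.*

(i) *If $\|R\|\le1$, then $W(RK)\le W(K)$.*

(ii) *If $E$ is a segment of length $\ell$, then $W(E)=1+\ell$ and $W(K+E)\le(1+\ell)W(K)$.*

(iii) *If $\mu\ge1$, then $W(D_\mu K)\le\mu W(K)$.*

(iv) *If $e_1'K=[0,t]$ with $t>0$, there is a probability measure $P$ on $\mathbb R$, with positive log-concave density, such that*
$$W(K[a,b])\le\big(P([a,b])+n/t\big)W(K),\qquad 0\le a\le b\le t.$$

**Proof.** See Appendix A. Parts (i)–(iii) are known or elementary; for (i), see [15]. ∎

For $0<\gamma<1$, define
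$$\Psi(K)=c_\gamma\int_0^\infty\frac{\ln W(tK)}{t^{1+\gamma}}\,dt,\qquad \frac1{c_\gamma}=\int_0^\infty\frac{\ln(1+t)}{t^{1+\gamma}}\,dt. \tag{3}$$
This functional is monotone, translation invariant and homogeneous of degree $\gamma$. By (i) and (ii), for any square matrix $R$ and any segment $E$ of length $\ell$,
$$\Psi(RK)\le\|R\|^\gamma\Psi(K),\qquad \Psi(E)=\ell^\gamma,\qquad\Psi(K+E)\le\Psi(K)+\ell^\gamma. \tag{4}$$
A body contains a segment of length $\operatorname{diam}K$ and lies in a cube with that side length. Therefore
$$(\operatorname{diam}K)^\gamma\le\Psi(K)\le n(\operatorname{diam}K)^\gamma. \tag{5}$$

## 3 Problem formulation

We use the model of [1]:
$$x(k+1)=Ax(k)+Gw(k),\qquad z(k)=Cx(k)+v(k).$$
Here $x(k)\in\mathbb R^n$, $z(k)\in\mathbb R$, $\|w(k)\|_\infty\le\delta_w$ and $|v(k)|\le\delta_v$. The columns of $G$ are $G_1,\dots,G_m$. **Throughout, $C\neq0$, the pair $(A,C)$ is detectable, and $x(0)$ lies in a known body $\Xi(0|-1)$ with nonempty interior and radius $\rho_0$.**

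The sensor has $d\ge1$ thresholds $\tau_1<\dots<\tau_d$. With $\tau_0=-\infty$ and $\tau_{d+1}=+\infty$, it reports $y(k)=i$ when $\tau_i<z(k)\le\tau_{i+1}$. The feasible state sets are then
$$\begin{aligned}\Xi(k|k)&=\{x\in\Xi(k|k-1):\ \tau_i-\delta_v<Cx\le\tau_{i+1}+\delta_v\},\\ \Xi(k+1|k)&=A\,\Xi(k|k)+\delta_wG\mathcal B_\infty.\end{aligned}$$

A *policy* selects the thresholds at time $k$ from $y(0),\dots,y(k-1)$. It is *uniform* if they are equally spaced at every step. Let $\bar\rho(k)$ be the largest value of $\operatorname{rad}\Xi(k|k)$ over all possible readings. A policy is *bounding* if $\sup_k\bar\rho(k)<\infty$. Equivalently, the sets $\Xi(k|k-1)$ have uniformly bounded diameter.

The policy of [1] will be called the *equal-width rule*. If $[\bar l,\bar r]$ is the closure of $C\,\Xi(k|k-1)$, it sets
$$\Delta=\frac{\bar r-\bar l-2\delta_v}{d+1},\qquad\tau_i=\bar l+\delta_v+i\Delta. \tag{6}$$
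When $\Delta\le0$, it uses any uniform quantizer centered at $(\bar l+\bar r)/2$.

The condition in [1, Theorem 3] concerns Schur stability of $z^n-\eta\sum_i|\alpha_i|z^{n-i}$ for $\eta=1/(d+1)$. By the Cayley–Hamilton theorem, the vector $\alpha$ used there is the one in (1). This polynomial is Schur exactly when $\eta\|\alpha\|_1<1$, which gives (1).

## 4 General thresholds

The construction has two steps. First, in suitable coordinates, the dynamics stretch the measured direction by slightly more than $M(A)$ and then apply a strict contraction.

**Lemma 1.** *Let $0<\beta<1$, let $(A/\beta,C)$ be detectable, and let $\mu>M(A/\beta)$. There is a nonsingular matrix $T$ such that*
$$CT^{-1}=e_1',\qquad TAT^{-1}=RD_\mu,\qquad\|R\|\le\beta.$$

Second, the thresholds can cancel the effect of the stretch on $\Psi$, whatever the shape of the set.

**Lemma 2.** *Let $\mu>1$.*

(a) *If $d+1>\mu$, there is $\gamma\in(0,1)$, depending only on $n,d,\mu$, such that every body $K$ admits thresholds with*
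$$\Psi\big(D_\mu K[\tau_i,\tau_{i+1}]\big)\le\Psi(K) \tag{7}$$
*for each nonempty piece, $i=0,\dots,d$.*

(b) *If $d>1+2\mu\ln\mu$, the same statement holds with equally spaced thresholds.*

Both lemmas are proved in Appendix B, which constructs $T$, $\gamma$ and the thresholds. In (7), the piece is cut first and then stretched.

Let $E=[-\delta_v,\delta_v]e_1$. The proposed policy applies Lemma 2 at time $k$ to
$$K(k)=\operatorname{cl}\big(T\,\Xi(k|k-1)\big)+E. \tag{8}$$

**Theorem 1.**

(a) *Suppose $d+1>M(A)$. Choose $\beta\in(0,1)$ and $\mu$ such that $(A/\beta,C)$ is detectable and $M(A/\beta)<\mu<d+1$. Then the policy above is bounding, and for all readings*
$$\operatorname{diam}\Xi(k|k-1)\le2\|T^{-1}\|\left[n\big(\beta^k\|T\|\rho_0\big)^\gamma+\frac{b}{1-\beta^\gamma}\right]^{1/\gamma}, \tag{9}$$
*where $b=(1+\mu^\gamma)\delta_v^\gamma+\delta_w^\gamma\sum_j\|TG_j\|^\gamma$. The same bound holds for $\bar\rho(k)$.*

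(b) *Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one. No policy is bounding if $d+1<M(A)$, or if $d+1=M(A)$ and $\delta_w\Pi G\neq0$.*

*In particular, if $\delta_w\Pi G\ne0$, the minimum number of thresholds is exactly $\lfloor M(A)\rfloor$.*

**Proof.** (a) Suitable $\beta$ and $\mu$ exist by continuity at $\beta=1$. Put $\psi(k)=\Psi(\operatorname{cl}T\,\Xi(k|k-1))$. By (4),
$$\Psi(K(k))\le\psi(k)+(2\delta_v)^\gamma.$$

Suppose $y(k)=i$, and let $K_i=K(k)[\tau_i,\tau_{i+1}]$. For each $x\in\Xi(k|k)$ there is $|v|\le\delta_v$ with $Cx+v\in[\tau_i,\tau_{i+1}]$. Since $Cx=e_1'Tx$, the point $Tx+ve_1$ lies in $K_i$. Hence $T\,\Xi(k|k)\subseteq K_i+E$, and
$$T\,\Xi(k+1|k)\subseteq R\,(D_\mu K_i+D_\mu E)+\delta_wTG\mathcal B_\infty.$$
The last set is a sum of segments of lengths $2\delta_w\|TG_j\|$. By (4) and (7),
$$\psi(k+1)\le\beta^\gamma\big[\psi(k)+(2\delta_v)^\gamma+(2\mu\delta_v)^\gamma\big]+\sum_j(2\delta_w\|TG_j\|)^\gamma\le\beta^\gamma\psi(k)+2^\gamma b.$$
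By (5), $\psi(0)\le n(2\|T\|\rho_0)^\gamma$ and $\operatorname{diam}\Xi(k|k-1)\le\|T^{-1}\|\psi(k)^{1/\gamma}$. Iterating the recursion gives (9).

(b) This is the classical volume argument [5,6]. Let $V(k)$ be the volume of $\Pi\,\Xi(k|k-1)$ in the range of $\Pi$, so $V(0)>0$. The $d+1$ possible sets $\Pi\,\Xi(k|k)$ cover this set. Choose a reading that retains volume at least $V(k)/(d+1)$. Then
$$V(k+1)\ge M(A)V(k)/(d+1),$$
which settles the first case.

In the second case, the prediction step also adds a segment of some fixed length $\ell>0$. Suppose all sets $A\Pi\,\Xi(k|k)$ had diameter at most $\bar D$. Adding the segment lengthens every chord parallel to it by $\ell$, so $V(k+1)\ge(1+\ell/\bar D)V(k)$. This contradicts boundedness. ∎

**Remark 1.** Without disturbances, (9) gives $\bar\rho(k)=O(\beta^k)$. No policy achieves this rate when $M(A/\beta)>d+1$, as the volume argument applied to $\beta^{-k}x(k)$ shows.

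**Remark 2.** Like (6), the policy is defined through the exact feasible set, but it can be replaced by a finite table. For large $k_0$ and then large $\rho_0$, the right side of (9) at $k=k_0$ is at most $\rho_0$. The estimator can therefore restart from a ball of radius $\rho_0$ every $k_0$ steps. The offsets of the thresholds from the predicted output of the ball's center depend only on the readings since the restart. The table may be very large.

## 5 Uniform quantizers

For $d\le2$ every policy is uniform, so Theorem 1 already answers the question within the quantizer class of [1]. In particular, a binary sensor suffices whenever $M(A)<2$. For larger $d$, there is still a sufficient condition that does not involve $n$.

**Theorem 2.** *If $d>1+2M(A)\ln M(A)$, there is a uniform bounding policy, and it satisfies a bound of the form (9).*

**Proof.** Choose $\beta<1$ close to $1$ and $\mu>M(A/\beta)$ with $d>1+2\mu\ln\mu$. Repeat the proof of Theorem 1(a) with Lemma 2(b). ∎

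We now return to the equal-width rule. Define
$$\kappa(A)=\inf\Big\{\|c\|_1:\ L\ge1,\ c\in\mathbb R^L,\ A^L=\sum_{i=1}^Lc_iA^{L-i}\Big\}. \tag{10}$$
Up to normalization, this is the interpolation quantity of [17]. Replacing $c_i$ by $s^ic_i$ shows that $\kappa(sA)$ is nondecreasing in $s>0$.

**Theorem 3.**

(a) *The equal-width rule is bounding if $d+1>\kappa(A)$.*

(b) *One has $\kappa(A)\le\min\{\|\alpha\|_1,\ \sqrt{en}\,M(A)\}$.*

(c) *Suppose $d$ is even, $\Xi(0|-1)$ is centrally symmetric, and $A$ has no eigenvalue on the unit circle. Then the rule is not bounding if $d+1<\kappa(A)$.*

**Proof.** See Appendix C, where an explicit asymptotic error bound is also given. ∎

Part (a) extends the small-gain reasoning of [1,7,8] to all recurrences satisfied by $A$. Part (b) bounds the best such recurrence, and part (c) shows that $\kappa(A)$ is the critical value in the stated cases. The next result shows that, when $M(A)$ is large, a similar obstruction applies to every uniform policy.

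**Theorem 4.**

(a) *For every $n$ and $\theta\in(0,1)$ there is $M_0$ with the following property. If a system of order $n$ has $M(A)\ge M_0$ and $d+1\le\kappa(\theta A)$, then no uniform policy is bounding.*

(b) *Let $n=2p-1$, with $p$ an odd prime. There are observable systems of order $n$, with arbitrarily large $M(A)$, for which every uniform bounding policy has $d+1>\sqrt n\,M(A)/11$.*

*Both statements hold for all $\delta_w,\delta_v\ge0$.*

**Proof.** See Appendix D. ∎

Thus unequal spacing is necessary for Theorem 1(a) to hold in general.

## 6 Examples

**Example 1.** Let $A$ be a Jordan block of order $n$ with eigenvalue $a\ge1$, and let $C=e_1'$. Then $\|\alpha\|_1=(1+a)^n-1$ and $M(A)=a^n$. For $n=10$, the smallest $d$ allowed by each condition is as follows.

| $a$ | Rule (6), by condition (1) | Rule (6), by $d+1>\sqrt{en}\,M(A)$ | Theorem 1 |
|---|---|---|---|
| $1$ | 1023 | 5 | 1 |
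| $1.1$ | 1666 | 13 | 2 |

The quantizers in the last column are uniform, since $d\le2$.

**Example 2.** Take $n=2$ and $a>1$, as in [1, Example 3]. Free outputs have the form $(u+u_1k)a^k$. By Lemma 3 in Appendix C, $\kappa(A)$ is the largest $u$ for which some $u_1$ satisfies $|u-ju_1|\le a^j$ for all $j\ge1$. Combining the constraints at $1$ and $j$ gives
$$\kappa(A)=\min_{j\ge2}\frac{a^j+ja}{j-1},$$
with the value attained by $u_1=u-a$. This equals $\|\alpha\|_1=a^2+2a$ exactly when $a\ge1+\sqrt2$. It is in line with the numerical finding in [1] that the integer bound is tight from about $a=2.3$.

## 7 Conclusions

For detectable single-output systems, freely spaced adaptive thresholds attain the data-rate bound in the worst case. Equal spacing costs at most a factor of order $\min\{\sqrt n,\,1+\ln M(A)\}$, and the factor $\sqrt n$ is unavoidable on some systems.

The constants in (9) have not been optimized and can be very large. An efficient implementation at the critical number of thresholds remains open, as does the exact minimum for uniform policies on a given system.

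## Appendix A: Proof of Proposition 1

(i) By the singular value decomposition, it suffices to treat $R=D_s$ with $0\le s\le1$. Fix a line parallel to $e_1$ that meets $K+r\mathcal B$. It meets $D_sK+r\mathcal B$ in a chord of length
$$\max\{s(x_1-\tilde x_1)+u_1-\tilde u_1\}.$$
The maximum is over $x,\tilde x\in K$ and $u,\tilde u\in r\mathcal B$ such that $x+u$ and $\tilde x+\tilde u$ lie on the line. These constraints do not involve $s$, so the length is convex in $s$. By (2), $W(D_sK)$ is convex in $s$. It is also even in $s$, and hence nondecreasing for $s\ge0$.

(ii) Assume $E=[0,\ell]e_1$. Then
$$\operatorname{vol}(K+E+r\mathcal B)=\operatorname{vol}(K+r\mathcal B)+\ell\operatorname{vol}_{n-1}\big(D_0(K+r\mathcal B)\big).$$
Integrating as in (2), and using $\int e^{-\pi s^2}ds=1$, gives $W(K+E)=W(K)+\ell W(D_0K)$. The inequality follows from (i). Taking $K$ to be a point gives $W(E)$.

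(iii) This follows from $D_\mu K+r\mathcal B\subseteq D_\mu(K+r\mathcal B)$.

(iv) Let $f(s)$ be the integral of $e^{-\pi\operatorname{dist}(x,K)^2}$ over the hyperplane $x_1=s$. It is positive, and it is log-concave because marginals of log-concave functions are log-concave [20]. Let $P$ have density $f/W(K)$.

The body $K+r\mathcal B$ contains two opposite cones over any of its sections orthogonal to $e_1$, with total height at least $t$. Every such section therefore has $(n-1)$-volume at most $(n/t)\operatorname{vol}(K+r\mathcal B)$. Integrating in $r$ gives $f\le nW(K)/t$.

If $x_1>b$ and $\bar x$ is the projection of $x$ onto the hyperplane $x_1=b$, then
$$\operatorname{dist}(x,K[a,b])^2\ge(x_1-b)^2+\operatorname{dist}(\bar x,K)^2.$$
So the region $x_1>b$ contributes at most $f(b)/2$ to $W(K[a,b])$. Likewise, $x_1<a$ contributes at most $f(a)/2$. The remaining strip contributes at most $\int_a^bf$. Adding the three terms proves (iv). ∎

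## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** After decreasing $\beta$ slightly, we may assume that no eigenvalue has modulus $\beta$. Choose coordinates in which $A/\beta=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ C_s]$, with $A_u^{-1}$ and $A_s$ Schur stable. Either block may be absent. Set
$$Q_u=\sum_{j\ge1}(A_u^{-j})'C_u'C_uA_u^{-j},\qquad Q_s=\sum_{j\ge0}(A_s^j)'A_s^j.$$
Detectability gives $Q_u\succ0$. Moreover,
$$A_u'Q_uA_u=Q_u+C_u'C_u,\qquad A_s'Q_sA_s=Q_s-I.$$
Taking determinants in the first identity gives $1+C_uQ_u^{-1}C_u'=M(A/\beta)^2$.

Let $Q=\operatorname{diag}(Q_u,rQ_s)$, where $\varepsilon>0$ and $r>(1+1/\varepsilon)\|C_s\|^2$. Since $C_ux_u=Cx-C_sx_s$,
$$\beta^{-2}x'A'QAx=x'Qx+(C_ux_u)^2-r\|x_s\|^2\le x'Qx+(1+\varepsilon)(Cx)^2.$$
The positive number $q=CQ^{-1}C'$ tends to $M(A/\beta)^2-1$ as $r\to\infty$. Choose $\varepsilon$ small and then $r$ large, so that $(1+\varepsilon)q\le\mu^2-1$.

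The row $C(qQ)^{-1/2}$ has unit length. Hence there is an orthogonal $O$ such that $T=O(qQ)^{1/2}$ satisfies $CT^{-1}=e_1'$. Then
$$\|TAx\|^2\le\beta^2\big(\|Tx\|^2+(\mu^2-1)(e_1'Tx)^2\big)=\beta^2\|D_\mu Tx\|^2.$$
Take $R=TAT^{-1}D_\mu^{-1}$. ∎

**Proof of Lemma 2.** If $e_1'K$ is a point, then $D_\mu K$ is a translate of $K$ and any thresholds work. Otherwise, translate and rescale so that $e_1'K=[0,1]$. For $I=[a,b]\subseteq[0,1]$, put
$$g_I(t)=\ln\frac{W(tD_\mu K[a,b])}{W(tK)},\qquad J(I)=\Psi(D_\mu K[a,b])-\Psi(K)=c_\gamma\int_0^\infty\frac{g_I(t)}{t^{1+\gamma}}dt.$$
We need a partition of $[0,1]$ whose intervals all satisfy $J\le0$.

*Step 1: continuity.* The function $J$ is monotone under inclusion. Also $J([a,a])\le0$, because $D_\mu$ only translates $K[a,a]$.

For $a<b<b'$, the homothety with ratio $(b-a)/(b'-a)$, centered at a point of $K[a,a]$, maps $K[a,b']$ into $K[a,b]$. By homogeneity of $\Psi$, $J([a,b])$ is therefore continuous in $b>a$. Continuity at $b=a$ follows by dominated convergence, since $K[a,b]$ decreases to $K[a,a]$. The same argument applies to the left endpoint.

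*Step 2: only large $t$ matters.* Since $D_\mu K\subseteq K+[0,\mu-1]e_1$, Proposition 1(ii) and (iii) give
$$g_I(t)\le\min\{\mu t,\ \ln\mu\}. \tag{11}$$
Parts (iii) and (iv), applied to $tK$, give
$$g_I(t)\le\ln\big(\mu(P_t(I)+n/t)\big). \tag{12}$$
Here $P_t$ is the measure from (iv), rescaled by $1/t$. It does not depend on $I$.

Let $g$ be a convex combination of functions $g_I$, and suppose that $g(t)\le-\eta<0$ for all $t\ge t_0\ge1$. Put $\nu=\ln(\mu t_0)$ and
$$\gamma=\min\Big\{\frac12,\ \frac1\nu,\ \frac{\eta}{6+3\nu\ln\mu}\Big\}. \tag{13}$$
Splitting the integral at $1/\mu$ and $t_0$, and using (11), gives
$$\int_0^\infty\frac{g(t)}{t^{1+\gamma}}dt\le\mu^\gamma\Big(2+\nu\ln\mu-\frac{\eta e^{-\gamma\nu}}{\gamma}\Big)<0. \tag{14}$$
In each of the next two steps, $\eta$ and $t_0$ depend only on $n,d,\mu$. Thus $\gamma$ is fixed by (13) before any threshold is chosen.

*Step 3: part (a).* Let $N=d+1$. Take any $N$ intervals with disjoint interiors, and let $g$ be the average of their functions $g_I$. By (12) and concavity of the logarithm,
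$$g(t)\le\ln(\mu/N+\mu n/t).$$
Step 2 therefore applies with
$$t_0=\frac{2n\mu N}{N-\mu},\qquad\eta=\ln\frac{2N}{N+\mu}.$$
So the values of $J$ on any such $N$ intervals have negative sum.

Set $b_0=0$, and let $b_{i+1}$ be the largest $b\in[b_i,1]$ with $J([b_i,b])\le0$. If $b_N<1$, continuity gives $J([b_i,b_{i+1}])=0$ for all $N$ intervals, which is impossible. Hence $b_N=1$, and the thresholds $\tau_i=b_i$, $1\le i\le d$, satisfy (7). Repeated thresholds can be moved elsewhere, as this only refines the partition.

*Step 4: part (b).* Let $a$ be the largest point of $[0,1]$ with $J([0,a])\le0$, and $b$ the smallest with $J([b,1])\le0$. If $b\le a$, any uniform quantizer with $\tau_1=a$ works.

Otherwise, continuity gives $J([0,a])=J([b,1])=0$. Place the thresholds uniformly from $\tau_1=a$ to $\tau_d=b$. It remains to check an inner interval $I$, of length $(b-a)/(d-1)$.

Let $f$, $\Phi$ and $f^*$ be the density, the distribution function and the maximum density of $P_t$. By log-concavity,
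$$\frac{1-\Phi(s)}{f(s)}=\int_0^\infty\frac{f(s+r)}{f(s)}dr$$
is nonincreasing in $s$. So $f/(1-\Phi)\ge f^*$ to the right of a mode. Similarly, $f/\Phi\ge f^*$ to its left. Integrating $f/\Phi+f/(1-\Phi)\ge f^*$ over $[a,b]$ yields
$$\Phi(a)\big(1-\Phi(b)\big)\le e^{-u},\qquad u=f^*(b-a).$$

Write $p_0=P_t([0,a])$, $p_1=P_t([b,1])$ and $p=P_t(I)$. Then $p_0p_1\le e^{-u}$ and $p\le u/(d-1)$. With $\lambda=1/(2\ln\mu)$,
$$\mu^{1+2\lambda}\,p\,(p_0p_1)^\lambda\le\frac{e\mu\,ue^{-\lambda u}}{d-1}\le\frac{2\mu\ln\mu}{d-1}<1.$$
The left side is a uniformly continuous function of $(p,p_0,p_1)\in[0,2]^3$. It therefore stays below a fixed constant less than $1$ when $n/t$ is added to each variable, provided $t\ge t_0(n,d,\mu)$.

By (12), Step 2 applies to
$$g=\frac{g_I+\lambda g_{[0,a]}+\lambda g_{[b,1]}}{1+2\lambda},$$
with $\eta$ depending only on $d$ and $\mu$. Since $J$ vanishes on the two outer intervals, (14) gives $J(I)<0$. ∎

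## Appendix C: Proof of Theorem 3

Let $X$ be an $A$-invariant subspace. For a bounded, relatively open, convex set $S=-S\subset X$, define
$$h(S)=\sup_{x\in S}Cx,\qquad \mathcal F(S)=A\{x\in S:\ |Cx|<h(S)/(d+1)\}.$$
The map $\mathcal F$ preserves inclusions and commutes with positive scalings.

**Lemma 3.** *Let $B=sA$, with $s>0$, have no eigenvalue on the unit circle, and let $(B,C)$ be detectable. Let $X$ be the unstable subspace of $B$. If $X=\{0\}$, then $\kappa(B)=0$. Otherwise, with inverses taken on $X$, the set*
$$S_s=\{x\in X:\ |CB^{-j}x|<1\ \text{for all }j\ge1\}$$
*is bounded and relatively open, and $h(S_s)=\kappa(B)$. If $d+1\le\kappa(B)$, then*
$$\mathcal F(S_s)\supseteq s^{-1}S_s. \tag{15}$$

**Proof.** The number $1+\kappa(B)$ is the infimum of the coefficient $1$-norms of monic real polynomials annihilating $B$. Hence $\kappa(B)\ge\kappa(B|_X)$. Conversely, multiply an annihilator of $B|_X$ by $\prod_\lambda(z^j-\lambda^j)$, taken over the stable eigenvalues with multiplicity. The result annihilates $B$, and the $1$-norm of the extra factor tends to $1$ as $j\to\infty$. So $\kappa(B)=\kappa(B|_X)$, and $\kappa(B)=0$ if $X=\{0\}$.

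The restriction to $X$ is observable and $B^{-j}\to0$ there. Thus $S_s$ is bounded and is defined by its first $L$ constraints for all large $L$. By linear programming duality,
$$h(S_s)=\min\Big\{\|c\|_1:\ C=\sum_{i=1}^Lc_iCB^{-i}\text{ on }X\Big\}.$$
By observability, the constraint is equivalent to $I=\sum_ic_iB^{-i}$ on $X$. This proves $h(S_s)=\kappa(B)$.

Finally, $B\{x\in S_s:|Cx|<1\}=S_s$, which gives (15). ∎

**Part (a).** Choose $c$ in (10) with $\|c\|_1<d+1$. Every trajectory satisfies, for $k\ge L$,
$$Cx(k)=\sum_{i=1}^Lc_iCx(k-i)+\sum_{j=1}^LH_jw(k-j),\qquad H_j=C\Big(A^{j-1}-\sum_{i=1}^{j-1}c_iA^{j-1-i}\Big)G.$$
Put $H=\sum_j\|H_j\|_1$, and let $\omega(k)$ be the worst-case length of $C\,\Xi(k|k)$. Each point of $\Xi(k|k-1)$ is the end of an admissible trajectory through the earlier feasible sets. Therefore
$$\bar r-\bar l\le\sum_i|c_i|\,\omega(k-i)+2\delta_wH.$$

Under (6), the length of $C\,\Xi(k|k)$ is at most $(\bar r-\bar l+2d\delta_v)/(d+1)$. This also holds when $\Delta\le0$, because then $\bar r-\bar l\le2\delta_v$. Hence
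$$(d+1)\,\omega(k)\le\sum_i|c_i|\,\omega(k-i)+2\delta_wH+2d\delta_v.$$
It follows that $\omega$ is bounded and that
$$\limsup_k\omega(k)\le\omega_\infty:=\frac{2(\delta_wH+d\delta_v)}{d+1-\|c\|_1}.$$

Choose $\Gamma$ with $A-\Gamma C$ Schur stable. The difference $\tilde x$ of two trajectories consistent with the same readings obeys
$$\tilde x(k+1)=(A-\Gamma C)\tilde x(k)+\Gamma C\tilde x(k)+G\tilde w(k),$$
where $|C\tilde x(k)|\le\omega(k)$ and $\|\tilde w(k)\|_\infty\le2\delta_w$. Consequently,
$$\limsup_k\bar\rho(k)\le\Big(\|\Gamma\|\omega_\infty+2\delta_w\sum_j\|G_j\|\Big)\sum_{i\ge0}\|(A-\Gamma C)^i\|.$$

**Part (b).** The Cayley–Hamilton theorem gives $\kappa(A)\le\|\alpha\|_1$. For the other bound we use Schäffer's theorem [16, Theorem 3.8]: every invertible operator $U$ on a complex normed space of dimension $q$ satisfies, in the induced norm,
$$|\det U|\,\|U^{-1}\|\le\sqrt{eq}\,\|U\|^{q-1}.$$

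Take $s>1$ close to $1$, so that Lemma 3 applies. We may assume $X\ne\{0\}$. Give the complexification of $X$ the norm $\|x\|_*=\sup_{j\ge1}|CB^{-j}x|$. Then $\|B^{-1}\|_*\le1$ and $\|Bx\|_*\ge|Cx|$. With $U=B^{-1}$,
$$\kappa(A)\le\kappa(B)=h(S_s)\le\|B\|_*\le\sqrt{en}\,M(sA).$$
Let $s$ decrease to $1$.

**Part (c).** By Lemma 3, some $x\in S_1$ has $Cx>d+1$. Since $A^{-j}x$ decays geometrically, $x\in S_s$ for $s<1$ close to $1$. For such $s$ we have $\kappa(sA)>d+1$, so (15) holds.

Let $x_c$ be the center of the initial set, and take the middle reading $y(k)=d/2$ at every step. By induction, the closures of the feasible sets are symmetric about $A^kx_c$. The measurement strip is centered there and has half-width at least $(\bar r-\bar l)/(2(d+1))$. Therefore
$$\Xi(k|k-1)\supseteq A^kx_c+S\quad\Longrightarrow\quad\Xi(k+1|k)\supseteq A^{k+1}x_c+\mathcal F(S).$$
Initially we may take $S=\sigma S_s$ for some $\sigma>0$. By (15), $\Xi(k|k-1)$ contains a translate of $\sigma s^{-k}S_s$ for every $k$. ∎

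## Appendix D: Proof of Theorem 4

**Part (a).** Let $\varepsilon=(1-\theta^{1/4})/2$. Choose $q>0$ with $\theta^{(n-q)/4}\ge2\sqrt{en}$, and set
$$M_0=2\varepsilon^{-n-q}\theta^{-n}.$$
By Theorem 1(b), we may assume $N:=d+1\ge M(A)$. In particular, $1/N\le2\varepsilon$.

Pick $s\in(\theta,\theta^{1/2})$ such that $sA$ has no eigenvalue on the unit circle. Then $N\le\kappa(sA)$, so the subspace $X$ of Lemma 3 is nonzero and (15) holds. Let $D=|\det(A|_X)|$. The eigenvalues outside $X$ have modulus less than $1/\theta$. Together with Theorem 3(b), this gives
$$D\ge\theta^nM(A),\qquad N\le\sqrt{en}\,M(sA)\le\sqrt{en}\,D. \tag{16}$$

Suppose $\Xi(k|k-1)$ contains a translate of a nonempty, bounded, relatively open, convex set $S=-S\subset X$. This holds at $k=0$. Let $V(S)$ be its volume in $X$, and let $\sigma(S)=\sup\{\sigma:\sigma S_s\subseteq S\}$. We find a reading for which $\Xi(k+1|k)$ contains a translate of another such set $S^+$, with $V\sigma^q$ at least doubled.

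Move the origin to the center of the translate. Put $h=h(S)>0$, and choose $x^*\in\operatorname{cl}S$ with $Cx^*=h$.

*Case 1: $\tau_d\le(1-2\varepsilon)h$ or $\tau_1\ge-(1-2\varepsilon)h$.* One of the subsets $\pm(1-\varepsilon)x^*+\varepsilon S$ of $S$ is mapped by $C$ into an outer cell. Choose that reading and take $S^+=\varepsilon AS$. By (15) and (16),
$$\sigma(S^+)\ge\varepsilon\,\sigma(S),\qquad V(S^+)\ge\varepsilon^n\theta^nM(A)\,V(S).$$
The choice of $M_0$ makes $V\sigma^q$ at least double.

*Case 2: neither inequality holds.* The spacing then exceeds $2u$, where $u=(1-2\varepsilon)h/N$. The cell containing $0$ contains an interval $(\xi-u,\xi+u)$ with $|\xi|\le u$. Since $|\xi|/h\le2\varepsilon$, the set
$$(\xi/h)x^*+(1-2\varepsilon)\{x\in S:\ |Cx|<h/N\}$$
lies in $S$, and $C$ maps it into that cell. Choose this reading and take $S^+=\theta^{1/4}\mathcal F(S)$.

By Brunn's theorem, the volumes of parallel sections of a symmetric convex set are nonincreasing away from the center. The central strip thus holds at least a fraction $1/N$ of $V(S)$. By (15) and (16),
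$$\sigma(S^+)\ge\theta^{-1/4}\sigma(S),\qquad V(S^+)\ge\frac{\theta^{n/4}}{\sqrt{en}}\,V(S).$$
The choice of $q$ makes $V\sigma^q$ at least double.

Hence $V\sigma^q\to\infty$, which is impossible if the diameters stay bounded.

**Part (b).** We use Bourgain's power-sum argument [17] with the Gauss sums that Queffélec [18] took from Montgomery; see the account in [19].

Let $\chi$ be a multiplicative character modulo $p$ of order $p-1$, and set $\zeta_a=\chi(a)e^{2\pi \mathrm i a/p}$ for $a=1,\dots,p-1$. The Gauss sum $\sum_a\zeta_a^j$ has modulus at most $\sqrt p$ unless $p(p-1)$ divides $j$. Put $\lambda_a=2^{1/(2p)}/\zeta_a$. Since $(p-1)2^{-(p-1)/2}\le\sqrt p$,
$$\Big|\sum_a\lambda_a^{-j}\Big|\le\sqrt p\qquad\text{for all }j\ge1.$$

Let $B_0$ be the real companion matrix of $\prod_a(z-\lambda_a)(z-\bar\lambda_a)$. It has order $n-1$, and $M(B_0)<2$. Any $c$ admissible in (10) for $B_0$ satisfies $1=\sum_jc_j\lambda_a^{-j}$ for each $a$. Summing over $a$ gives
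$$\kappa(B_0)\ge\frac{p-1}{\sqrt p}\ge\frac{\sqrt n}2.$$

Let $B=\operatorname{diag}(\Lambda,B_0)$ with $\Lambda\ge100$. Every monic annihilator of $B$ has the form $(z-\Lambda)g(z)$, where $g$ is monic and annihilates $B_0$. Its $1$-norm is at least $(\Lambda-1)\|g\|_1$. Hence $\kappa(B)\ge(\Lambda-1)\sqrt n/2$.

Finally, take $\theta=e^{-1/n}$ and $A=B/\theta$. This matrix is cyclic, so some $C$ makes $(A,C)$ observable. Since $\Lambda\le M(A)\le2e\Lambda$,
$$\kappa(\theta A)\ge\frac{0.99}{4e}\sqrt n\,M(A)\ge\frac{\sqrt n}{11}\,M(A).$$
Part (a) applies once $\Lambda\ge M_0$. ∎
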